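# Layer Selection and Benign Overfitting in Infinitely Wide Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lou et al. (2022) proposed to measure the role of a layer by training it while the others are frozen, and conjectured that an equilibrium in signal propagation singles out certain hidden layers. We determine how well each layer *generalizes* in this experiment. We consider He-initialized ReLU networks of depth $L$ in the infinite-width kernel regime, trained to zero loss on $n$ noisy samples. The inputs have a density on the sphere $\mathbb S^d$ that is bounded above and below, and $d\ge4$ is fixed.

We find the spectrum of every layer's tangent kernel, up to constants independent of the layer, the frequency and the (large) depth. If $L\ge n^{1/d+\varepsilon}$, training layer $l$ alone is consistent exactly when $nl^2/L^3\to\infty$. For $d\ge7$ and Sobolev smoothness $0<s\le d-3$, we identify all depths at which some choice of layerwise learning rates attains the minimax rate. Strictly inside this polynomial range, a single intermediate layer attains it, while the first layer, the last layer and equally weighted training of all layers do not.

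## 1 Introduction

Gradient descent on a wide neural network is governed by the Neural Tangent Kernel (NTK) of Jacot et al. (2018), which has one term per layer:

$$K=\sum_{l=1}^L K_l,\qquad K_l(x,x')\propto\langle\nabla_{W_l}f(x),\nabla_{W_l}f(x')\rangle .$$

Baratin et al. (2021) observed that, after training, the terms that align best with the labels come from intermediate layers. Lou et al. (2022) related this to signal propagation. They showed that layer $l\ll L$ has a forward information loss of order $l^{-2}$ and a backward one of order $(l/L)^3$. Their *Equilibrium Hypothesis* places the alignment peak where the two agree, at $l\asymp L^{3/5}$.

**Which layer generalizes?** Alignment is a proxy for what a layer contributes to performance. It is motivated by *parameter freezing*: $K_l$ is the tangent kernel of the network in which only layer $l$ is trained. We study the test error of that network directly.

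**Two apparent obstructions.** Earlier results suggest that every layer should fail. At fixed depth and dimension, interpolating noisy labels with the ReLU NTK is inconsistent (Haas et al., 2023). At fixed sample size and infinite depth, the NTK degenerates and the prediction ignores the test input (Hayou et al., 2019; Huang et al., 2020). We show that a wide regime of optimal learning lies between these limits.

**Signal propagation as regularization.** At large depth, $K_l$ consists of a constant, a spike of angular width $1/L$, and a faint background that retains the input geometry. The spike absorbs the noise and the background learns the target. Their relative strength is

$$\frac{l^2}{L^3}=\big(l^{-2}\big)^{1/2}\cdot\Big(\frac lL\Big)^3 ,$$

so the forward and backward losses enter through a product. Its inverse $L^3/l^2$ acts as a ridge penalty, and the choice of layer becomes a bias–variance trade-off.

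**Contributions.** All results concern the kernel regime, with inputs as in the abstract.

1. We give two-sided bounds on all nonconstant eigenvalues of every $K_l$, uniformly in large depth (Theorem 1).
2. For $L\ge n^{1/d+\varepsilon}$ and arbitrary layerwise learning rates, we determine the variance and worst-case bias up to constants (Theorem 2). The exponent $1/d$ cannot be lowered (Theorem 3).
3. For $d\ge7$ and smoothness $s\le d-3$, we characterize the minimax-optimal depths and layers, without logarithmic losses (Theorem 4).

We know of no earlier proof that gradient descent on an unmodified ReLU architecture can interpolate noisy data in fixed dimension at the minimax rate.

## 2 Parameter Freezing in DNNs

For $x\in\mathbb S^d\subset\mathbb R^{d+1}$ and $\phi=\max(\cdot,0)$, consider the network of width $N$

$$z_1=W_1x,\qquad z_l=W_l\,\phi(z_{l-1})\quad(2\le l\le L),\qquad f_W(x)=z_L\in\mathbb R .$$

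The initial weights are independent, with law $\mathcal N(0,2)$ in $W_1$ and $\mathcal N(0,2/N)$ elsewhere. This is He initialization, rescaled to unit-norm inputs.

### 2.1 Layerwise tangent kernels

Let $g(c)=\frac c2+\frac1\pi\big(c\arcsin c+\sqrt{1-c^2}\big)$. For $c=x\cdot x'$, put

$$c_1=c,\qquad c_{j+1}=g(c_j),\qquad B_{j,j'}=\prod_{i=j}^{j'-1}g'(c_i).$$

Set $\gamma_1=1$ and $\gamma_l=N$ for $l\ge2$. For fixed inputs and depth, as $N\to\infty$,

$$\gamma_l^{-1}\langle\nabla_{W_l}f_W(x),\nabla_{W_l}f_W(x')\rangle\longrightarrow K_l(c):=c_l\,B_{l,L}\tag{1}$$

in probability (Arora et al., 2019; Yang, 2020). The two factors are the forward and backward kernels of Lou et al.

### 2.2 Training with frozen layers

A *schedule* is a nonzero vector $\eta\in[0,\infty)^L$. We train the centered network $F=f_W-f_{W(0)}$ by gradient descent on $\frac12\sum_i(F(x_i)-y_i)^2$, with step size $h\eta_l/\gamma_l$ in layer $l$. *Training layer $l$* means that only $\eta_l$ is nonzero. *Training all layers* means $\eta=(1,\dots,1)$.

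**Proposition 1 (Infinite-width limit).** *Fix the data, the depth and the schedule. Let $K=\sum_l\eta_lK_l$, suppose that its Gram matrix $\mathbf K$ is invertible, and let $0<h<1/\|\mathbf K\|$. With probability tending to one as $N\to\infty$, gradient descent converges to a network with zero training error. This network converges in $L^2(\mathbb S^d)$, in probability, to*

$$\hat f(x)=\big(K(x\cdot x_i)\big)_{i\le n}^{\top}\,\mathbf K^{-1}y .$$

This is the standard lazy-training statement, and we include a proof for general schedules in Appendix C. From now on we study $\hat f$. Under the hypotheses below, $\mathbf K$ is almost surely invertible by Lemma 3.

Rescaling $K$ does not change $\hat f$, so we normalize:

$$\tau_l=K_l(1)-K_l(0),\qquad \kappa_l=K_l/\tau_l,\qquad \kappa=\sum_lp_l\kappa_l,\qquad p_l=\frac{\eta_l\tau_l}{\sum_j\eta_j\tau_j}.$$

### 2.3 Generalization error

The inputs $x_1,\dots,x_n$ are i.i.d. with a density $\rho$ lying between two positive constants. The labels are $y_i=f(x_i)+\varepsilon_i$, where $f\in L^2$. The noise is i.i.d., independent of the inputs and centered, with variance $\sigma^2>0$. The risk is

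$$\mathcal R(f)=\mathbb E\|\hat f-f\|^2_{L^2(\rho)}=\mathrm{Bias}(f)+\sigma^2\,\mathrm{Var},$$

where $\mathrm{Bias}(f)$ is the risk with noiseless labels.

We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for $L^2$ of the uniform probability measure. The spherical harmonics of degree $k$ form a space of dimension $D_k\asymp(1+k)^{d-1}$, and $f_k$ is the projection of $f$ onto it. The integral operators of $\kappa_l$ and $\kappa$ act on this space as scalars $\mu_{l,k}$ and $\mu_k=\sum_lp_l\mu_{l,k}$.

Constants in $\lesssim$ and $\asymp$ may depend on $d$, $\sigma$, the density bounds and the exponents $\alpha,s$ below. They never depend on $l,L,n,k,f$ or the schedule.

## 3 The Bias–Variance Equilibrium

### 3.1 The spectrum of each layer

**Theorem 1 (Layerwise spectrum).** *Let $d\ge4$. There is an absolute constant $L_0$ such that, for all $L\ge L_0$ and $k\ge1$,*

$$\mu_{l,k}\asymp k^{1-d}\,\frac{L\,(l+k)^2}{(L+k)^4}\quad(1\le l<L),\qquad \mu_{L,k}\asymp k^{1-d}\,\frac{L^3}{(L+k)^4}.$$

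*Moreover $\mu_{l,0}\gtrsim\mu_{l,1}$ for all $l$, $\tau_l\asymp(L-l)/L$ for $l<L$, and $\tau_L\asymp L^{-2}$.*

In particular, every layer satisfies

$$\mu_{l,k}\lesssim k^{1-d}\,\frac{(l+k)^2}{L^3}\quad\text{and}\quad\mu_{l,k}\lesssim\frac{k^{1-d}}{L}\qquad(k\ge1),\tag{2}$$

and the first bound is two-sided for $k\le L$.

For $k\gg L$ we recover the decay rates $k^{-d-1}$ and $k^{-d-3}$ that Bietti and Bach (2021) found at fixed depth for the NTK and the last layer. Generalization is decided at frequencies $k\ll L$, where the exponents are different.

### 3.2 Risk at large depth

**Theorem 2 (Risk of every schedule).** *Let $d\ge4$ and $\alpha>1/d$. For all sufficiently large $n$, all $L\ge n^\alpha$ and every schedule,*

$$\mathrm{Var}\asymp\frac1n\sum_{k\ge0}D_k\Big(\frac{n\mu_k}{1+n\mu_k}\Big)^2,\qquad \mathrm{Bias}(f)\lesssim\sum_{k\ge0}\frac{\|f_k\|_2^2}{(1+n\mu_k)^2}.$$

*The bias bound is two-sided when $f$ is a spherical harmonic. If the inputs are uniform, it is two-sided for every $f\in L^2$.*

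These expressions have the form familiar from ridge regression, although $\hat f$ fits every label. For $1\le k\le l$ we have $n\mu_{l,k}\asymp nk^{1-d}/\lambda_l$ with $\lambda_l=L^3/l^2$, which is the penalty announced above.

**Theorem 3 (Depth is necessary).** *Let $d\ge4$, $L\ge L_0$ and $n\ge2$. Every schedule has $\mathrm{Var}\gtrsim\min(1,n/L^d)$.*

Let the depth and schedule depend on $n$. We call training *consistent* if $\mathcal R(f)\to0$ for every $f\in L^2$.

**Corollary 1 (Benign overfitting).** *Let $d\ge4$.*

- *If $L_0\le L=O(n^{1/d})$, no schedule is consistent.*
- *If $L\ge n^\alpha$ with $\alpha>1/d$, training layer $l$ is consistent if and only if $nl^2/L^3\to\infty$. Training all layers is consistent if and only if $L=o(n)$.*

### 3.3 The equilibrium layer

Let $\mathcal R_s$ be the supremum of $\mathcal R(f)$ over the Sobolev ball $\sum_k(1+k)^{2s}\|f_k\|_2^2\le1$. For Gaussian noise, the minimax rate on this ball is $n^{-2s/(2s+d)}$. The lower bound is the usual application of Assouad's lemma (Tsybakov, 2009), here to harmonics of degree at most $n^{1/(2s+d)}$. We call training *rate-optimal* if $\mathcal R_s=O(n^{-2s/(2s+d)})$. Define

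$$L_-=n^{\frac{2s+3}{3(2s+d)}},\qquad L_+=n^{\frac{2s+1}{2s+d}},\qquad l_*=\sqrt{L^3/L_+}.$$

**Theorem 4 (Equilibrium).** *Let $d\ge7$ and $0<s\le d-3$.*

1. *Under the hypotheses of Theorem 2, training layer $l$ gives*
$$\mathcal R_s\asymp J_l^{-2s}+\frac{J_l^d}{n},\qquad J_l=\max\Big\{1,\ \Big(\frac{nl^2}{L^3}\Big)^{\frac1{d-1}},\ \Big(\frac n{L^3}\Big)^{\frac1{d-3}}\Big\}.$$
*Training all layers gives the same order as $l=L$.*
2. *For a sequence of depths $L\ge L_0$, a rate-optimal sequence of schedules exists if and only if $L_-=O(L)$ and $L=O(L_+)$. In that case, training a single layer $l=\Theta(l_*)$ is rate-optimal.*
3. *If $L_-\ll L\ll L_+$, then $1\ll l_*\ll L$, and the rate-optimal layers are exactly those with $l=\Theta(l_*)$. Training all layers is not rate-optimal.*

For example, with $d=8$, $s=4$ and $L\asymp n^{1/3}$:

| Trained parameters | Worst-case risk |
|---|---|
| First layer | $\Theta(1)$ |
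| Layer $l\asymp L^{21/32}$ | $\Theta(n^{-1/2})$, the minimax rate |
| Last layer | $\Theta(n^{-5/21})$ |
| All layers | $\Theta(n^{-5/21})$ |

The best layer here has a sublinear index, as in the Equilibrium Hypothesis. Its position depends on the sample size and smoothness as well as the depth. In the setting of part 3, the layer $L^{3/5}$ is rate-optimal exactly when $L=\Theta(L_+^{5/9})$.

## 4 Alignment and Generalization

Let $\nu_{l,k}=\tau_l\mu_{l,k}$ be the eigenvalues of $K_l$. For uniform inputs, the population version of the numerator of the centered kernel alignment is

$$\mathcal A_l(f)=\sum_{k\ge1}\nu_{l,k}\|f_k\|_2^2 .$$

**Corollary 2 (A universal layer profile).** *Let $d\ge4$. For each $k\ge1$ there is $\nu_k^*>0$ such that, as $L\to\infty$,*

$$\max_{l\le L}\Big|L\,\nu_{l,k}-\nu_k^*\Big(\frac lL\Big)^2\Big(1-\frac lL\Big)\Big|\to0 .$$

*For every nonconstant $f\in L^2$, the maximizers of $l\mapsto\mathcal A_l(f)$ satisfy $l/L\to2/3$.*

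**Division of labour.** When all layers are trained, $\hat f=\sum_l\sum_i(\mathbf K^{-1}y)_iK_l(x\cdot x_i)$. Whatever the data, layer $l$ therefore supplies exactly the fraction $\nu_{l,k}/\sum_j\nu_{j,k}$ of the degree-$k$ component. For fixed $k$, these fractions have limiting density $12t^2(1-t)$ in $t=l/L$. At the frequencies $k\ge L$ of the spike, they are of order $(L-l)/L^2$ for $l<L$. Low frequencies are learned mostly in the interior, while the spikes are weighted toward early layers.

**What normalized alignment misses.** For $d\ge7$, Theorem 1 gives $\sum_{k\ge1}D_k\mu_{l,k}^2\asymp\mu_{l,1}^2$. The normalized population alignment with a fixed nonconstant target thus has the same order in every layer, although the risks can differ by powers of $n$. The Frobenius normalization does not see the height of the spike.

## 5 Related work

**Single layers.** Raghu et al. (2017) trained one layer at a time experimentally, and Martens et al. (2021) discussed per-layer NTKs. Lou et al. (2022) analyzed the two factors in (1) for inputs at an angle bounded away from zero. The risk also depends on angles that shrink with $L$.

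**Deep kernels.** The sharpening of the ReLU NTK with depth is known (Huang et al., 2020; Buchanan et al., 2021; Belfer et al., 2024). Terjék and González-Sánchez (2025) bounded its Gram spectrum on a fixed dataset. Radhakrishnan et al. (2023) sent the depth to infinity before the sample size. In that limit ReLU gives a majority vote, and specially designed activations give consistent classifiers. Our use of power series follows the generating-function view of Liang and Tran-Bach (2022).

**Benign overfitting.** That a spectral tail can act as a ridge is central to Bartlett et al. (2020), and Barzilai and Shamir (2024) gave upper bounds of this type for general kernels. Formulas like those in Theorem 2 were predicted by statistical-physics methods (Bordelon et al., 2020).

In fixed dimension, interpolation with standard kernels is inconsistent (Rakhlin and Zhai, 2019; Buchholz, 2022). Optimal rates are known for singular smoothers (Belkin et al., 2019), and near-optimal rates for hand-built ReLU networks (Mücke and Steinwart, 2019). The closest work is Haas et al. (2023). They obtain optimal rates by adding a spike to a smooth kernel, and realize such kernels by adding oscillations to the activation. We show that depth alone produces a suitable spike, and that the choice of layer tunes its strength.

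## 6 Conclusion and Limitations

In the kernel regime, signal propagation determines which layers of a deep ReLU network generalize. Under the assumptions of Theorem 4, a single hidden layer is minimax optimal over a polynomial range of depths.

We take the width to infinity first and give no bound on the width required. The results assume a centered output, spherical inputs and a bounded density. They do not decide the Equilibrium Hypothesis for networks whose tangent kernels change during training.

## References

- Arora, Du, Hu, Li, Salakhutdinov, Wang (2019). On exact computation with an infinitely wide neural net. *NeurIPS*.
- Azevedo, Menegatto (2014). Sharp estimates for eigenvalues of integral operators generated by dot product kernels on the sphere. *J. Approx. Theory*.
- Baratin et al. (2021). Implicit regularization via neural feature alignment. *AISTATS*.
- Bartlett, Long, Lugosi, Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
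- Barzilai, Shamir (2024). Generalization in kernel regression under realistic assumptions. *ICML*.
- Belfer, Geifman, Galun, Basri (2024). Spectral analysis of the neural tangent kernel for deep residual networks. *JMLR*.
- Belkin, Rakhlin, Tsybakov (2019). Does data interpolation contradict statistical optimality? *AISTATS*.
- Bietti, Bach (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- Bordelon, Canatar, Pehlevan (2020). Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*.
- Buchanan, Gilboa, Wright (2021). Deep networks and the multiple manifold problem. *ICLR*.
- Buchholz (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*.
- de Haan, Stadtmüller (1985). Dominated variation and related concepts and Tauberian theorems for Laplace transforms. *J. Math. Anal. Appl.*
- Haas, Holzmüller, von Luxburg, Steinwart (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*.
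- Hayou, Doucet, Rousseau (2019). Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654.
- Huang, Wang, Tao, Zhao (2020). Why do deep residual networks generalize better than deep feedforward networks? *NeurIPS*.
- Jacot, Gabriel, Hongler (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
- Liang, Tran-Bach (2022). Mehler's formula, branching process, and compositional kernels of deep neural networks. *JASA*.
- Lou, Mingard, Nam, Hayou (2022). Feature learning and signal propagation in deep neural networks. *ICML*; arXiv:2110.11749.
- Martens et al. (2021). Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765.
- Mücke, Steinwart (2019). Empirical risk minimization in the interpolating regime with application to neural network learning. arXiv:1905.10686.
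- Radhakrishnan, Belkin, Uhler (2023). Wide and deep neural networks achieve consistency for classification. *PNAS*.
- Raghu, Poole, Kleinberg, Ganguli, Sohl-Dickstein (2017). On the expressive power of deep neural networks. *ICML*.
- Rakhlin, Zhai (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.
- Schaback (1999). Improved error bounds for scattered data interpolation by radial basis functions. *Math. Comp.*
- Terjék, González-Sánchez (2025). MLPs at the EOC: spectrum of the NTK. Preprint.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Yang (2020). Tensor Programs II: neural tangent kernel for any architecture. arXiv:2006.14548.

## Appendix A. Signal propagation at all angles

We have $g(0)=1/\pi$, $g'(c)=\frac12+\frac1\pi\arcsin c$ and $g''(c)=1/(\pi\sqrt{1-c^2})$. So $g$ and $g'$ are power series with nonnegative coefficients summing to one. Products and compositions preserve this property, so each $K_l$ has it too.

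Estimates of the following kind appear in Hayou et al. (2019) and Buchanan et al. (2021).

**Lemma 1.** *Let $c\in[0,1)$ and $\theta_j=\arccos c_j$. For $j\le j'$, with absolute constants,*

$$\theta_j\asymp\frac1{j+1/\theta_1},\qquad B_{j,j'}\asymp\Big(\frac{\theta_{j'}}{\theta_j}\Big)^3 .$$

*For fixed $c$, $j\theta_j\to3\pi$, and $j^3B_{1,j}$ converges to some $q(c)>0$.*

*Proof.* Write $\theta_{j+1}=\psi(\theta_j)$, where

$$\cos\psi(\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi .$$

On $(0,\pi/2]$ we have $0<\psi(\theta)<\theta$ and $\psi(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$. Thus $1/\psi(\theta)-1/\theta$ extends to a positive continuous function on $[0,\pi/2]$, equal to $1/(3\pi)$ at zero. Summing over layers proves both claims about $\theta_j$.

Next,

$$\log g'(\cos\theta)=\log(1-\theta/\pi)=3\log(\psi(\theta)/\theta)+O(\theta^2).$$

Since $\sum_j\theta_j^2\lesssim1$, telescoping proves both claims about $B$. ∎

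## Appendix B. Proofs

### B.1 Proof of Theorem 1

Write $\kappa_l(c)=\sum_mw_mc^m$. For $a\ge1$, let

$$\omega_l(a)=\frac{aL(l+a)^2}{(L+a)^4}\quad(l<L),\qquad\omega_L(a)=\frac{aL^3}{(L+a)^4}.$$

Directly from these formulas,

$$\omega_l(a)\le\min(a/L,\,L/a),\qquad t^{-3}\le\omega_l(ta)/\omega_l(a)\le t^3\quad(t\ge1).\tag{3}$$

**Lemma 2 (Coefficients).** *The estimates for $\tau_l$ in Theorem 1 hold. There are absolute constants $L_0,C_0$ such that, for $L\ge L_0$, $a\ge1$ and $\epsilon\in\{0,1\}$,*

$$\sum_{a^2/4<m\le a^2}w_m\ \lesssim\ \omega_l(a)\ \lesssim\sum_{\substack{a^2\le m\le C_0a^2\\ m\equiv\epsilon\ (2)}}w_m .$$

*Proof.* **Normalization.** Clearly $\tau_1=1$. For $2\le l<L$, apply Lemma 1 at $c=0$:

$$1-B_{l,L}\asymp\min\Big(1,\sum_{j=l}^{L-1}\frac1j\Big)\asymp\frac{L-l}L,\qquad 1-c_l\asymp l^{-2}\lesssim\frac{L-l}L .$$

So $\tau_l=1-c_lB_{l,L}\asymp(L-l)/L$. Finally, $\tau_L=1-c_L\asymp L^{-2}$.

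**The derivative at positive arguments.** Let $l<L$. Since $dc_j/dc=B_{1,j}$,

$$K_l'(c)=B_{1,L}+c_lB_{l,L}\sum_{j=l}^{L-1}\frac{g''(c_j)}{g'(c_j)}B_{1,j}.\tag{4}$$

Take $c=e^{-1/a^2}$, so that $\theta_1\asymp1/a$ and $c_l\asymp1$. By Lemma 1, $g''(c_j)/g'(c_j)\asymp j+a$ and $B_{1,j}\asymp a^3/(j+a)^3$. The second term of (4) is therefore of order

$$\Big(\frac{l+a}{L+a}\Big)^3\sum_{j=l}^{L-1}\frac{a^3}{(j+a)^2}\asymp U_l(a):=\frac{a^3(L-l)(l+a)^2}{(L+a)^4}.$$

The first term is $\lesssim U_l(a)$, because $L+a\le2(L-l)(l+a)$. Hence $K_l'(c)\asymp U_l(a)$. Both $a/(L+a)$ and $(l+a)/(L+a)$ increase with $a$, so

$$t\le U_l(ta)/U_l(a)\le t^5\qquad(t\ge1).\tag{5}$$

**The derivative at negative arguments.** Start the recursion at $-c$. Then $c_2\in[0,1/\pi]$, and Lemma 1 applies from layer 2 onward. It gives $\theta_j\asymp1/j$ for $j\ge2$, $B_{1,j}\lesssim j^{-3}$ and $B_{l,L}\lesssim(l/L)^3$. The first term of (4) and the terms with $j\ge2$ thus contribute $O(U_l(1))=O(U_l(a)/a)$.

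The term $j=1$ occurs only for $l=1$. Its absolute value is at most

$$g''(-c)B_{2,L}\lesssim aL^{-3}\lesssim(1/a+1/L)^4\,U_1(a).$$

Consequently $|K_l'(-c)|\le\frac12K_l'(c)$ once $a\ge a_0$ and $L\ge L_0$, for absolute constants $a_0,L_0$.

**Extracting the coefficients.** We use a dominated-variation Tauberian argument (cf. de Haan and Stadtmüller, 1985). Let $v_m=\tau_lw_m$ be the coefficients of $K_l$. Positivity gives

$$\sum_{m\le a^2}mv_m\le e\,cK_l'(c)\lesssim U_l(a)\qquad(a\ge1).$$

For $a\ge a_0$ and the appropriate sign,

$$S(a):=\sum_{m\equiv\epsilon\ (2)}mv_me^{-m/a^2}=\tfrac c2\big(K_l'(c)\pm K_l'(-c)\big)\asymp U_l(a).$$

Given $a\ge1$, put $b=Aa$ with $A\ge a_0$. By (5), the terms $m<a^2$ contribute $O(U_l(b)/A)$ to $S(b)$. The terms $m>Ab^2$ contribute at most $e^{-3A/4}S(2b)\lesssim e^{-3A/4}U_l(b)$. For a large absolute constant $A$, it follows that

$$\sum_{a^2\le m\le A^3a^2,\ m\equiv\epsilon\ (2)}mv_m\gtrsim U_l(a).$$

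Since $U_l(a)/(a^2\tau_l)\asymp\omega_l(a)$, this proves the lemma for $l<L$.

For $l=L$, observe that $K_1(c)=cK_L'(c)$. For $m\ge1$, the $m$th coefficient of $K_L$ is therefore that of $K_1$ divided by $m$. As $U_1(a)/(a^4\tau_L)\asymp\omega_L(a)$, the lemma follows. ∎

*Proof of Theorem 1.* Let $e_{m,k}$ be the eigenvalue of $(x\cdot x')^m$ in degree $k$. It vanishes unless $m-k$ is even and nonnegative. In that case (Azevedo and Menegatto, 2014),

$$e_{m,k}=2^{-m}\binom m{(m+k)/2}\,\frac{\Gamma(\frac{d+1}2)\,\Gamma(\frac{m+k}2+1)}{\Gamma(\frac{m+k+d+1}2)} .$$

For $m\ge1$ the last factor is $\asymp m^{(1-d)/2}$. The usual binomial estimates give $e_{m,k}\lesssim m^{-d/2}e^{-k^2/(4m)}$. They also give $e_{m,k}\gtrsim m^{-d/2}$ when $m\ge k^2$ and $m\equiv k\pmod2$.

Now $\mu_{l,k}=\sum_mw_me_{m,k}$. Lemma 2 with $a=\max(k,1)$ gives $\mu_{l,k}\gtrsim a^{-d}\omega_l(a)$. For $k\ge1$, summing over dyadic blocks gives

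$$\mu_{l,k}\lesssim\sum_{a=1,2,4,\dots}\omega_l(a)\,a^{-d}e^{-k^2/(4a^2)}\lesssim k^{-d}\omega_l(k).$$

In the last step, (3) and $d>3$ control the terms $a\ge k$, while (3) and the exponential control the terms $a<k$. ∎

### B.2 Two lemmas on interpolation

Fix a schedule, and now let $w_m$ denote the coefficients of $\kappa$. Put

$$\Omega(t)=(1-p_L)\,t+p_L\,t^3\ \ge t^3\qquad(0<t\le1).$$

The normalization, Lemma 2 and (3) give

$$\sum_{m\ge1}w_m=1,\qquad\sum_{1\le m\le a^2}w_m\lesssim a/L .\tag{6}$$

By Theorem 1, $\mu_{l,k}\gtrsim L^{-d}(1+k/L)^{-d-1}$ for $l<L$ and all $k\ge0$. For $l=L$ the same holds with exponent $-d-3$. Since $(1+k/L)^{-1}\ge t/(1+tk/L)$,

$$\mu_k\gtrsim(t/L)^d\,\Omega(t)\,(1+tk/L)^{-d-3}\qquad(k\ge0,\ 0<t\le1).\tag{7}$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$, with $\|u\|_{\mathcal H}^2=\sum_k\|u_k\|_2^2/\mu_k$. Then $\hat f$ is the interpolant of least $\mathcal H$-norm. By (6),

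$$|u(x)-u(x')|\le2\|u\|_{\mathcal H}.\tag{8}$$

Sample points may lie much closer together than the width of the spike. To account for this, let

$$r_i=\min\Big(1,\ L\min_{j\ne i}\operatorname{dist}(x_i,x_j)\Big).$$

A union bound gives $\mathbb P(r_i<t)\lesssim n(t/L)^d$ for $t\le1$, conditionally either on $x_i$ or on all the other points. Under either conditioning, for fixed $0<q<d$,

$$\mathbb E\big[r_i^{-q}\,\mathbf 1_{r_i<1}\big]\lesssim nL^{-d}.\tag{9}$$

The next lemma uses disjoint bumps, as do Rakhlin and Zhai (2019).

**Lemma 3 (Bump interpolation).** *For distinct inputs, there are functions $0\le\chi_i\le1$ with disjoint supports of volume $O(L^{-d})$, such that $\chi_i(x_i)=1$ and, for every $y\in\mathbb R^n$,*

$$\|\chi_i\|_{\mathcal H}^2\lesssim\frac1{\Omega(r_i)},\qquad\Big\|\sum_iy_i\chi_i\Big\|_{\mathcal H}^2\lesssim\sum_iy_i^2\,r_i^{-7/2}.$$

*Proof.* Round $r_i$ down to a power of two $t_i$. Let $\chi_i$ be a fixed smooth radial cutoff, rescaled to the open ball of radius $t_i/(2L)$ about $x_i$. These balls are disjoint.

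The spherical Laplacian $\Delta$ has eigenvalues $-k(k+d-1)$, so (7) implies

$$\|u\|_{\mathcal H}^2\lesssim\Omega(t)^{-1}(L/t)^d\,\big\|(1-(t/L)^2\Delta)^du\big\|_2^2 .$$

If $t_i=t$, the function $(1-(t/L)^2\Delta)^d\chi_i$ is $O(1)$ and is supported in the ball of $\chi_i$. Hence $u_t=\sum_{i:t_i=t}y_i\chi_i$ satisfies

$$\|u_t\|_{\mathcal H}^2\lesssim\Omega(t)^{-1}\sum_{i:t_i=t}y_i^2 .$$

This proves the first bound. The second follows from $\Omega(t)\ge t^3$ and the Cauchy–Schwarz inequality over dyadic $t\le1$:

$$\Big\|\sum_tu_t\Big\|_{\mathcal H}^2\le\Big(\sum_tt^{1/2}\Big)\sum_tt^{-1/2}\|u_t\|_{\mathcal H}^2 .\qquad∎$$

**Lemma 4 (Sampling inequality).** *Let $L\ge\max(L_0,n^\alpha)$ with $\alpha>1/d$. Let $\Lambda\ge1$ be the least number such that*

$$n\|u\|_2^2\le\Lambda\Big(\sum_iu(x_i)^2+\|u\|_{\mathcal H}^2\Big)\qquad\text{for all }u\in\mathcal H .$$

*Then $\mathbb E\Lambda^{11}\lesssim1$.*

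*Proof.* By (8), always $\Lambda\le5n$. It therefore suffices to show that $\Lambda\lesssim1$ outside an event of probability $O(n^{-12})$.

Fix $\beta\in(1/d,\alpha)$ and $M=\lceil n^{2\beta}\rceil$. Split $\kappa=\kappa^{\rm lo}+\kappa^{\rm hi}$ into the powers $m\le M$ and $m>M$. Every $u\in\mathcal H$ can be written $u=u'+u''$ with $\|u\|_{\mathcal H}^2=\|u'\|_{\rm lo}^2+\|u''\|_{\rm hi}^2$, in the norms of these two kernels.

**Low powers.** By (6), $\delta:=\sum_{1\le m\le M}w_m\lesssim n^{\beta-\alpha}$. As in (8), $u'$ oscillates by at most $2\sqrt\delta\,\|u'\|_{\rm lo}$. So

$$u'(x)^2\le2\|u'\|_{L^2(\rho)}^2+8\delta\|u'\|_{\rm lo}^2 .$$

Consider the independent quadratic forms $Q_i(u')=u'(x_i)^2+\|u'\|_{\rm lo}^2/n$. Their expected sum is $Q(u')=n\|u'\|_{L^2(\rho)}^2+\|u'\|_{\rm lo}^2$, and $Q_i\le bQ$ with $b=3/n+8\delta$. They act on a space of dimension at most $(M+1)^{d+1}$.

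We use the matrix Chernoff inequality (Tropp, 2012): if independent $D\times D$ matrices satisfy $0\preceq X_i\preceq bI$ and $\sum_i\mathbb EX_i=I$, then $\sum_iX_i\succeq I/2$ except with probability $De^{-1/(8b)}$. Since $b$ is polynomially small in $n$, outside an event of probability $O(n^{-12})$,

$$n\|u'\|_2^2\lesssim\sum_iu'(x_i)^2+\|u'\|_{\rm lo}^2 .\tag{10}$$

**High powers.** We have $|\kappa^{\rm hi}(c)|\le|c|^M$. With $\gamma=\beta d-1>0$,

$$\int|x\cdot x'|^M\,dx'\lesssim M^{-d/2}\le n^{-1-\gamma}.$$

By Schur's test, $n\|u''\|_2^2\lesssim\|u''\|_{\rm hi}^2$.

Given $x_i$, the sum $S_i=\sum_{j\ne i}|x_i\cdot x_j|^M$ has independent terms in $[0,1]$ and mean $O(n^{-\gamma})$. Hence $\mathbb E\,n^{\gamma S_i}\lesssim1$. By Markov's inequality and a union bound, $\max_iS_i\le13/\gamma$ except with probability $O(n^{-12})$. The Gram matrix of $\kappa^{\rm hi}$ then has bounded absolute row sums, so $\sum_iu''(x_i)^2\lesssim\|u''\|_{\rm hi}^2$.

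Insert $u'(x_i)^2\le2u(x_i)^2+2u''(x_i)^2$ into (10) and add the bound on $n\|u''\|_2^2$. This gives $\Lambda\lesssim1$. ∎

Let $\Lambda_i$ be the same constant for the sample without $x_i$. It is independent of $x_i$, and $\Lambda\le2\Lambda_i$.

### B.3 Proof of Theorem 2

The norms of $L^2(\rho)$ and $L^2$ are equivalent, so we work with $\|\cdot\|_2$. Let $T$ be the integral operator of $\kappa$, and let $\Pi f$ be the least-norm interpolant of the values $f(x_i)$. On $\mathcal H$, the map $I-\Pi$ is the orthogonal projection onto

$$\mathcal H_X=\{u\in\mathcal H:\ u(x_i)=0\text{ for all }i\}.$$

Let $G$ denote both the reproducing kernel of $\mathcal H_X$ and its integral operator. Then

$$G=(I-\Pi)T,\qquad\langle v,Gv\rangle=\sup_{u\in\mathcal H_X}\big(2\langle u,v\rangle-\|u\|_{\mathcal H}^2\big).\tag{11}$$

In particular $0\preceq G\preceq T$ and $\|G\|\le\Lambda/n$. By (8), $G(x,x)\le4$. Put

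$$m_k=\frac{\mu_k}{1+n\mu_k}\asymp\min(\mu_k,1/n).$$

**Step 1: a lower bound on $G$.** Let $Y$ be a harmonic of degree $k$ with $\|Y\|_2=1$. The function $u=Y-\sum_iY(x_i)\chi_i$ lies in $\mathcal H_X$. By Lemma 3,

$$\mathbb E\Big\|\sum_iY(x_i)\chi_i\Big\|_2^2\lesssim nL^{-d},$$

so $\mathbb E\langle u,Y\rangle\ge1/2$ for large $n$. Lemma 3 and (9) also give $\mathbb E\|u\|_{\mathcal H}^2\lesssim1/\mu_k+n=1/m_k$. Testing (11) with a small constant multiple of $m_ku$ yields

$$\mathbb E\langle Y,GY\rangle\gtrsim m_k .\tag{12}$$

**Step 2: the variance.** Let $\xi_i$ be the least-norm function equal to one at $x_i$ and zero at the other inputs. By exchangeability, $\mathrm{Var}\asymp n\,\mathbb E\|\xi_n\|_2^2$. If $G'$ is the kernel $G$ for the first $n-1$ points, then

$$\xi_n=\frac{G'(\cdot,x_n)}{G'(x_n,x_n)},\qquad\|\xi_n\|_{\mathcal H}^2=\frac1{G'(x_n,x_n)}\lesssim\frac1{\Omega(r_n)}\le r_n^{-3},\tag{13}$$

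where the first inequality is Lemma 3.

For the lower bound, use $G'(x_n,x_n)\le4$ and integrate over $x_n$. Summing over an orthonormal basis of harmonics, and applying Jensen's inequality and (12) for $n-1$ points, we get

$$\mathbb E\|\xi_n\|_2^2\gtrsim\mathbb E\operatorname{tr}(G'^2)\ge\sum_Y\big(\mathbb E\langle Y,G'Y\rangle\big)^2\gtrsim\sum_kD_km_k^2 .$$

For the upper bound, first suppose $r_n=1$. Then (13) gives $\|\xi_n\|_2^2\lesssim\|G'(\cdot,x_n)\|_2^2$, whose expectation over $x_n$ is $O(\operatorname{tr}(G'^2))$. Each ordered eigenvalue of $G'$ is at most the corresponding eigenvalue of $T$, and at most $\Lambda_n/(n-1)$. Therefore

$$\operatorname{tr}(G'^2)\lesssim\Lambda_n^2\sum_kD_km_k^2 .$$

If $r_n<1$, we use instead

$$\|\xi_n\|_2^2\le\frac{\Lambda_n}{n-1}\|\xi_n\|_{\mathcal H}^2\lesssim\frac{\Lambda_n}{n}\,r_n^{-3}.$$

By (9), conditionally on the other points, this case contributes $O(\Lambda_nL^{-d})$. Lemma 4 now gives

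$$\mathbb E\|\xi_n\|_2^2\lesssim\sum_kD_km_k^2+L^{-d}.$$

The last term is absorbed by the sum, because $m_k\gtrsim L^{-d}$ for $k\le L$ by (7), and $\sum_{k\le L}D_k\asymp L^d$. This proves the variance estimate.

**Step 3: upper bound on the bias.** Write $f=f'+f''$, where $f'$ collects the finitely many degrees with $n\mu_k\ge1$. By (11), $f'-\Pi f'=GT^{-1}f'$. This is the rate-doubling argument of Schaback (1999), and it gives

$$\mathbb E\|f'-\Pi f'\|_2^2\le\frac{\mathbb E\Lambda^2}{n^2}\|T^{-1}f'\|_2^2\lesssim\sum_{k:\,n\mu_k\ge1}\frac{\|f_k\|_2^2}{(n\mu_k)^2}.$$

The function $\Pi f''$ has $\mathcal H$-norm at most that of the bump interpolant. The definition of $\Lambda$ and Lemma 3 therefore give

$$n\|\Pi f''\|_2^2\lesssim\sum_i\Lambda_i\,r_i^{-7/2}f''(x_i)^2 .$$

By Hölder's inequality, Lemma 4 and (9) with $q=3.85<d$,

$$\mathbb E\big[\Lambda_ir_i^{-7/2}\mid x_i\big]\le(\mathbb E\Lambda_i^{11})^{1/11}\,\mathbb E\big[r_i^{-3.85}\mid x_i\big]^{10/11}\lesssim1 .$$

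So $\mathbb E\|f''-\Pi f''\|_2^2\lesssim\|f''\|_2^2$. Together the two estimates prove the upper bound.

**Step 4: lower bound on the bias.** For a unit harmonic $Y$ of degree $k$,

$$\|Y-\Pi Y\|_2\ge\langle Y,Y-\Pi Y\rangle=\langle Y,GY\rangle/\mu_k .$$

Jensen's inequality and (12) give $\mathrm{Bias}(Y)\gtrsim(1+n\mu_k)^{-2}$.

For uniform inputs, $\mathrm{Bias}$ is a bounded rotation-invariant quadratic form on $L^2$. The harmonic spaces are inequivalent irreducible representations, so Schur's lemma gives $\mathrm{Bias}(f)=\sum_k\mathrm{Bias}(f_k)$. ∎

### B.4 Proof of Theorem 3

Lemma 3 and (13) require only $L\ge L_0$. For $0<t\le1$, let $\ell_t(u)$ be $u(x_n)$ minus the average of $u$ over the points at distance $t/L$ from $x_n$. Let $P_k$ be the Gegenbauer polynomial of $\mathbb S^d$ with $P_k(1)=1$. The addition formula gives

$$\|\ell_t\|_{\mathcal H^*}^2=\sum_{k\ge1}D_k\mu_k\big(1-P_k(\cos(t/L))\big)^2 .$$

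Since $|P_k|\le1$, Markov's polynomial inequality gives $|1-P_k(\cos\theta)|\lesssim\min(1,k^2\theta^2)$. By Theorem 1,

$$D_k\mu_k\lesssim(1-p_L)Lk^{-2}+p_LL^3k^{-4}.$$

Splitting the sum at $k=L/t$ shows that $\|\ell_t\|_{\mathcal H^*}^2\lesssim\Omega(t)$. With (13), for $t\le r_n$,

$$\ell_t(\xi_n)^2\lesssim\Omega(t)/\Omega(r_n)\le t/r_n .$$

Since $\xi_n(x_n)=1$, there is a constant $\epsilon>0$ such that $\xi_n$ has average at least $1/2$ on every sphere about $x_n$ of radius at most $\epsilon r_n/L$. Hence $\|\xi_n\|_2^2\gtrsim(r_n/L)^d$.

With probability at least $1/2$, the nearest neighbour of $x_n$ is at distance $\gtrsim n^{-1/d}$. Therefore $\mathrm{Var}\gtrsim n\min(L^{-d},1/n)$. ∎

### B.5 Proof of Corollary 1

The first claim follows from Theorem 3.

When all layers are trained, $p_l\propto\tau_l$, so a constant fraction of the weight lies on $L/3\le l\le2L/3$. Thus $\mu_k\asymp k^{1-d}/L$ for $1\le k\le L$. This schedule satisfies (2) with $l=L$, including its two-sided part, and has $\mu_0\gtrsim\mu_1$. These are the only properties of a layer used here and in B.6, so the case $l=L$ covers it.

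Put $J=\max(1,(n/L)^{1/(d-1)})$. By (2), $n\mu_k\lesssim(J/k)^{d-1}$ for $k\ge1$. Theorem 2 gives

$$\mathrm{Var}\lesssim J^d/n\le1/n+(n/L^d)^{1/(d-1)}\to0 .$$

If $nl^2/L^3\to\infty$, then $n\mu_k\to\infty$ for each fixed $k$, and the bias tends to zero by dominated convergence. Otherwise $n\mu_1$ is bounded along a subsequence. Along it, a degree-one harmonic has bias bounded away from zero. ∎

### B.6 Proof of Theorem 4

**Part 1.** Write $J=J_l$. Since $n\le L^d$, we have $J\le L$.

Suppose first that $nl^2\ge L^3$. Then $nJ^{1-d}(l+J)^2/L^3\asymp1$. As $(l+k)^2/k^2$ decreases in $k$, (2) gives

$$n\mu_k\gtrsim(J/k)^{d-3}\quad(1\le k\le J),\qquad n\mu_k\lesssim(J/k)^{d-3}\quad(k\ge J).$$

In Theorem 2, the degrees $k\le J$ contribute $\asymp J^d/n$ to the variance. Since $d\ge7$, the others contribute at most a constant times

$$\frac1n\sum_{k>J}k^{d-1}(J/k)^{2d-6}\lesssim\frac{J^d}n .$$

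Since $s\le d-3$ and $\mu_0\gtrsim\mu_1$, the worst-case bias is at most a constant times

$$\sup_k\,(1+k)^{-2s}(1+n\mu_k)^{-2}\lesssim J^{-2s}.$$

A harmonic of degree $\lceil J\rceil$ attains this order.

If $nl^2<L^3$, then $J=1$ and $n\mu_k\lesssim k^{3-d}$ for $k\ge1$. The worst-case bias is $\asymp1$ and the variance is $O(1/n)$, so the formula holds again.

**Part 2.** Let $J_*=n^{1/(2s+d)}$. Fix $\alpha>1/d$ close enough to $1/d$ that $n^\alpha\ll L_-$ and $\alpha d-1<2s/(2s+d)$. We can rewrite

$$J_l=\max\Big\{1,\ J_*(l/l_*)^{\frac2{d-1}},\ J_*(L_-/L)^{\frac3{d-3}}\Big\}.\tag{14}$$

When $L\ge n^\alpha$, part 1 shows that layer $l$ is rate-optimal exactly when $J_l=\Theta(J_*)$. Also

$$l_*=J_*(L/L_-)^{3/2}=L\,(L/L_+)^{1/2}.\tag{15}$$

If $L_-=O(L)$ and $L=O(L_+)$, then $l=\min(L,\lceil l_*\rceil)$ is $\Theta(l_*)$ by (15). It is rate-optimal by (14).

If either condition fails, one of the following holds along a subsequence. Each bound applies to every schedule.

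- *$L/L_+\to\infty$.* By (2), $n\mu_k\lesssim1$ at $k=\lceil(n/L)^{1/(d-1)}\rceil=o(J_*)$. So $\mathcal R_s\gtrsim k^{-2s}\gg J_*^{-2s}$.
- *$L/L_-\to0$ and $L\ge n^\alpha$.* We have $\mu_k\gtrsim k^{3-d}/L^3$ for $1\le k\le L$. So $n\mu_k\gtrsim1$ up to $J'=(n/L^3)^{1/(d-3)}$, and $J_*\ll J'\le L$. Hence $\mathrm{Var}\gtrsim J'^d/n\gg J_*^{-2s}$.
- *$L<n^\alpha$.* Theorem 3 gives $\mathrm{Var}\gtrsim n^{1-\alpha d}\gg J_*^{-2s}$.

**Part 3.** By (15), $1\ll l_*\ll L$. The first and third terms in (14) are $o(J_*)$, so $J_l=\Theta(J_*)$ exactly when $l=\Theta(l_*)$. Training all layers has the rate of $l=L$, which is not optimal. ∎

### B.7 Proof of Corollary 2

It suffices to treat sequences with $l/L\to t\in[0,1]$. For $t\in\{0,1\}$, Theorem 1 gives $L\nu_{l,k}\to0$.

Let $0<t<1$ and fix $c\in(0,1)$. By Lemma 1,

$$c_l\to1,\qquad B_{l,L}\to t^3,\qquad \frac{g''(c_j)}{g'(c_j)}B_{1,j}\sim\frac{q(c)}{3\pi^2j^2}\quad(j\to\infty).$$

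Inserting these in (4) gives

$$\frac{LK_l'(c)}{t^2(1-t)}\to\frac{q(c)}{3\pi^2}.$$

These power series have nonnegative coefficients, so they are locally bounded in the unit disc. By Vitali's theorem, each coefficient converges to a limit independent of $t$.

By Lemma 2 and (3), the powers $m>A^2$ contribute $O(A^{1-d})$ to $L\nu_{l,k}$, uniformly in $l$ and $L$. Hence $L\nu_{l,k}\to\nu_k^*t^2(1-t)$, and $\nu_k^*>0$ by Theorem 1.

Finally, $L\nu_{l,k}\lesssim1$ for all $k\ge1$ by (2). By dominated convergence, $L\mathcal A_l(f)$ is uniformly approximated by a positive multiple of $t^2(1-t)$ at $t=l/L$. This function has its unique maximum at $2/3$. ∎

## Appendix C. Proof of Proposition 1

Write $W_l=W_l(0)+\sqrt{\eta_l/\gamma_l}\,V_l$. Training is then gradient descent on $V$ with step size $h$, started at $V=0$. Fix a radius $R$ and an input $x$, and let $h_j=\phi(z_j)$ with $h_0=x$. In this proof, constants may depend on everything except $N$.

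**Forward pass.** With probability tending to one, $\|W_1(0)\|=O(\sqrt N)$ and $\|W_j(0)\|\le3$ for $j\ge2$. On the ball $\|V\|\le R$, every $z_j(x)$ then moves by $O(1)$ in Euclidean norm, uniformly in $x$.

Given the preceding layers, the initial coordinates of a hidden $z_j(x)$ are i.i.d. Gaussian with variance tending to 2. So $O_P(N^{2/3})$ of them have modulus below $N^{-1/3}$, and at most $O(N^{2/3})$ coordinates move by more than $N^{-1/3}$. Hence only $O_P(N^{2/3})$ gates change, uniformly over the ball.

**Backward pass.** Let $b_j=\partial f_W/\partial z_j$. At initialization, condition on $z_{j+1}(x)$ and on all weights other than $W_{j+1}$. By homogeneity, $z_{j+1}\cdot b_{j+1}=f_W(x)$. Thus $W_{j+1}^\top b_{j+1}$ is Gaussian with mean $f_W(x)h_j/\|h_j\|^2$ and covariance at most $(2\|b_{j+1}\|^2/N)I$. Its largest coordinate is $O_P(\sqrt{\log N/N})$.

Its restriction to the changed gates therefore has norm $o_P(1)$. Downward induction on $j$ shows that each $b_j$ changes by $o_P(1)$, uniformly over the ball. The same is true of

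$$\nabla_{V_l}F(x)=\sqrt{\eta_l/\gamma_l}\;b_lh_{l-1}^\top .$$

**Dynamics.** Integrate along segments and use (1). While the iterates remain in the ball, the residual $e_t=(F_t(x_i)-y_i)_{i\le n}$ satisfies

$$e_{t+1}=(I-h\mathbf K)e_t+o_P(1)\|e_t\|,$$

$$F_{t+1}(x)-F_t(x)=-h\sum_iK(x\cdot x_i)\,e_{t,i}+o_P(1)\|e_t\|,$$

with errors uniform in $t$. The residual decays geometrically, so the total movement of $V$ is bounded independently of $R$. For $R$ large enough, induction keeps all iterates in the ball, and they converge to an interpolating network $F_\infty$.

Summing the two recursions gives $F_\infty(x)\to\hat f(x)$ in probability for each $x$. The forward bound gives $\sup_x|F_\infty(x)|=O(1)$ with probability tending to one. Fubini's theorem and bounded convergence then give convergence in $L^2$, in probability. ∎
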